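\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\ignorespaces}

\title{Second-order critical points on manifolds with few Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the work needed to find, on a Riemannian manifold of dimension $n$, a point where the gradient has norm at most $\eps$ and the Hessian has no eigenvalue below $-\eps$. Boumal, Absil and Cartis showed that trust regions need $O(\eps^{-3})$ iterations, each of which may form a Hessian. With Lanczos-type solvers, the known bound is $\tilde O(\min\{n,\eps^{-1/2}\}\eps^{-3})$ Hessian--vector products. We lower it to $\tilde O(\min\{n^{1/5},\eps^{-1/2}\}\eps^{-3})$, under assumptions which hold on compact submanifolds with any retraction.

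The bound follows from a trade-off. A problem which calls for $N$ trust-region iterations can be solved with $h$ Hessians and $\tilde O(N(N/h)^{1/4})$ products when the tolerance on the Hessian is the dominant one. For first-order criticality, the corresponding optimal exponent is known to be $1/2$. A lower bound for all randomized algorithms shows that our trade-off is sharp up to logarithmic factors, including the transition between the two exponents.
\end{abstract}

\section{Introduction}

Let $\M$ be a Riemannian manifold of dimension $n$ and let $f\colon\M\to\R$ be twice continuously differentiable. The problem
\begin{equation}
\min_{x\in\M} f(x) \tag{P}
\end{equation}
is intractable in general, and algorithms aim for necessary optimality conditions instead. Call $x$ \emph{$(\eps_g,\eps_H)$-critical} if
\[
\|\grad f(x)\|\le\eps_g \qquad\text{and}\qquad \Hess f(x)\succeq-\eps_H I .
\]
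Algorithms move by means of a retraction: a smooth map $(x,s)\mapsto\Retr_x(s)$ from the tangent bundle to $\M$ with $\Retr_x(0)=x$ and $\mathrm D\Retr_x(0)=I$ \cite{AMS}. We write $\hat f_x=f\circ\Retr_x$ for the pullback of $f$ to $\mathrm T_x\M$.

Boumal, Absil and Cartis \cite[Thm.~12]{BAC} proved that the Riemannian trust-region method reaches such a point in $O(\max\{\eps_g^{-2}\eps_H^{-1},\eps_H^{-3}\})$ iterations. For a single tolerance $\eps$ this is $O(\eps^{-3})$. Cubic regularization later reduced the first term to $\eps_g^{-3/2}$ \cite{ABBC,ZZ}. The count $\eps^{-3}$ was unaffected, and it is matched by dimension-free lower bounds \cite{Arj}.

There remains the price of these iterations. A second-order step in \cite[Lemma~11]{BAC} forms the Hessian, which takes $n$ Hessian--vector products. A randomized Lanczos method needs $\tilde O(\eps^{-1/2})$ products. The better of the two gives $\tilde O(\min\{n,\eps^{-1/2}\}\eps^{-3})$ products overall. We show that most of the Hessians can be dispensed with, and we determine what this costs.

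\subsection*{Main results}

A \emph{light call} at $(x,s,v)$ returns $\hat f_x(s)$, $\nabla\hat f_x(s)$ and $\nabla^2\hat f_x(s)[v]$. By the chain rule, it involves one value, one gradient and one Hessian--vector product of $f$, together with derivatives of the retraction. A \emph{full call} returns all of $\nabla^2\hat f_x(s)$ as well, and can be replaced by $n$ light calls. Let $\Delta_f$ bound $f(x_0)-\inf f$ and let $L$ be a Lipschitz constant for the Hessians of the pullbacks. Our bounds involve two dimensionless numbers,
\begin{equation}\label{eq:N}
N=\Delta_f\max\Big\{\frac{L^{1/2}}{\eps_g^{3/2}},\frac{L^2}{\eps_H^3}\Big\},
\qquad
\theta=\max\Big\{1,\frac{L\eps_g}{\eps_H^2}\Big\}.
\end{equation}
With a single tolerance, $N\asymp\eps^{-3}$ and $\theta\asymp\eps^{-1}$. The notation $\tilde O$ hides logarithmic factors.

\paragraph{About trust regions} (See Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}.)
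A randomized trust-region method returns an $(\eps_g,\eps_H)$-critical point in $O(N)$ iterations. Given a budget of $h$ full calls, it makes
\begin{equation}\label{eq:tradeoff}
\tilde O\bigg(N\max\Big\{\Big(\frac Nh\Big)^{1/4},\Big(\frac N{\theta h}\Big)^{1/2}\Big\}\bigg)
\end{equation}
light calls. If the regularity assumptions hold only on balls of finite radius, $h$ must not be too small.

\paragraph{About compact submanifolds} (See Lemma~\ref{lem:compact} and Corollary~\ref{cor:upper}.)
On a compact submanifold of a Euclidean space, the assumptions hold for every retraction and every $f$ with locally Lipschitz Hessian. An $(\eps,\eps)$-critical point is then found with $\tilde O(\min\{n^{1/5},\eps^{-1/2}\}\eps^{-3})$ light calls and no other access to $f$. For $n=\eps^{-1/2}$, the exponent of $1/\eps$ drops from $3.5$ to $3.1$.

\paragraph{About sharpness} (See Theorem~\ref{thm:lower}.)
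Whenever $\eps_H^2\le L\eps_g$, no randomized algorithm improves on \eqref{eq:tradeoff} by more than logarithmic factors, already on $\R^n$ with $n$ polynomial in $N$ and $\theta$.

\subsection*{Related work}

Bounds on Hessian--vector products based on randomized eigenvalue computations appear in \cite{CDHS18,RW} for Euclidean spaces and in \cite{ZJ} for manifolds. Criscitiello and Boumal \cite{CB} obtain accelerated rates from gradients of pullbacks. From them we borrow the device of taking many steps in one tangent space, and the type of assumption we place on the retraction. Our choice between an eigenstep and a regularized Newton step follows Royer and Wright \cite{RW}.

The closest results concern \emph{first-order} criticality in $\R^n$. By reusing Hessians, Doikov, Chayti and Jaggi \cite{DCJ} reduced the total cost to $O(n+n^{1/2}N)$ gradients. Adil, Bullins, Sidford and Zhang \cite{ABSZ} reached $\tilde O(n+n^{1/3}N)$, through the trade-off $\tilde O(N(N/h)^{1/2})$. They use an old Hessian as a preconditioner and renew it when the iterates leave a ball, and so do we. Chen, Liu, Luo and Zhang \cite{CLLZ} removed the logarithms, and Wu et al.\ \cite{Wu} proved that the exponents $1/3$ and $1/2$ are optimal for that problem. Our bounds have those exponents when $\theta=1$. To our knowledge, the smaller exponents for large $\theta$ are new even in $\R^n$.

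The gain comes from a penalty which spends the slack in the gradient tolerance to keep iterates near the last Hessian. Such penalties are familiar from smooth variational principles \cite{BP} and proximal methods \cite{CDHS18}. Without the penalty, leaving a ball whose radius is $\kappa$ step lengths certifies the cost decrease of $\kappa$ steps. With it, the same event certifies the decrease of $\min\{\kappa^2,\theta\kappa\}$ steps.

Our lower bound uses chains of gates as in \cite{CDHS20,Arj}, and path Laplacians to slow down products as in \cite{Zhou}. Like that of \cite{Wu}, it consists of stages, each of which one Hessian can defeat. However, the gradient tolerance may now be arbitrarily loose, so large gradients cannot force an algorithm to solve linear systems. We force it to decide a sequence of hidden signs instead. The analysis adapts the simulation of adaptive products by Krylov data from \cite{Chewi}, and an elementary form of the comparison of Wishart and Gaussian matrices from \cite{BDER}.

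\section{Riemannian trust regions with few Hessians}

Given the tolerances, define
\begin{equation}\label{eq:params}
\gamma=\tfrac1{32}\min\{\eps_H,\sqrt{L\eps_g}\},\qquad r=\frac\gamma L,\qquad
\psi(s)=\gamma\theta^2r^2\Big(\sqrt{1+\|s\|^2/(\theta r)^2}-1\Big).
\end{equation}
Then $\gamma r^2=\Delta_f/(32^3N)$ and $\theta\gamma r=\eps_g/32^2$. Algorithm~\ref{alg} takes trust-region steps of radius $r$ on the penalized pullback $\hat f_x+\psi$. It changes the base point $x$, and evaluates a new Hessian, only after leaving the ball of radius $\kappa r$. We call a pass through the outer loop an \emph{epoch}, and a pass through the inner loop an \emph{iteration}.

\begin{algorithm}[h]
\caption{Penalized Riemannian trust regions}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\M$, $\kappa\ge1$, $p\in(0,1)$
\State \textbf{Init:} $x\gets x_0$, $k\gets0$
\Loop
\State $B\gets\nabla^2\hat f_x(0)$, \ $s\gets0$ \Comment{One full call.}
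\While{$\|s\|\le\kappa r$}
\State $k\gets k+1$, \ $g\gets\nabla\hat f_x(s)+\nabla\psi(s)$
\State Obtain $\eta$ from Lemma~\ref{lem:step} with $H=\nabla^2\hat f_x(s)$ and $p'=p/(2k^2)$
\State $s\gets s+\eta$
\State \textbf{if} $\|\eta\|<r$ \textbf{then return} $\Retr_x(s)$
\EndWhile
\State $x\gets\Retr_x(s)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Regularity assumptions}

Fix $\varrho\in(0,\infty]$. The last two assumptions concern all $x$ with $f(x)\le f(x_0)$.

\begin{assumption}[Lower bound]
We have $f(x_0)-\inf_\M f\le\Delta_f$ with $0<\Delta_f<\infty$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian for pullbacks]
The map $s\mapsto\nabla^2\hat f_x(s)$ is $L$-Lipschitz on the ball $\|s\|\le\varrho$, with $L>0$.
\end{assumption}

\begin{assumption}[Regular retraction]
There is $a\ge0$ such that, for $\|s\|\le\varrho$ and $v\in\mathrm T_x\M$, the velocity and intrinsic acceleration of $c(t)=\Retr_x(s+tv)$ satisfy $\|c'(0)\|\ge\frac12\|v\|$ and $\|c''(0)\|\le a\|v\|^2$.
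\end{assumption}

Assumption A3 is not made in \cite{BAC}; conditions of this kind are used in \cite{ABBC,CB}. On the other hand, Theorem~\ref{thm:upper} needs neither a Lipschitz gradient nor a second-order retraction. In $\R^n$ with $\Retr_x(s)=x+s$, A3 holds with $a=0$ and $\varrho=\infty$. The next lemma is proved in Appendix~\ref{app:compact}.

\begin{lemma}\label{lem:compact}
Let $\M$ be a compact Riemannian submanifold of a Euclidean space on which $f$ has a locally Lipschitz Hessian. For any retraction, A1--A3 hold with some $\varrho>0$, and $\|\nabla^2\hat f_x(s)\|$ is bounded uniformly over $x\in\M$ and $\|s\|\le\varrho$.
\end{lemma}

\subsection{Sufficient model decrease from an old Hessian}

The cost of a step is governed by the distance between the current Hessian $H$ and the stored one $B$. The norms of these operators play no role.

\begin{lemma}\label{lem:step}
Let $B,H$ be symmetric operators on a Euclidean space of dimension $n$, with $B$ known and $\|H-B\|\le\kappa\gamma$, $\kappa\ge1$. Given $g$ and $p'\in(0,1)$, one can compute $\eta$ with $\|\eta\|\le r$ from $O(\sqrt\kappa\log(2n\kappa/p'))$ products with $H$ so that, with probability at least $1-p'$,
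\begin{gather}
\ip g\eta+\tfrac12\ip\eta{H\eta}\le-\gamma\|\eta\|^2, \label{eq:dec}\\
\|\eta\|<r\quad\Longrightarrow\quad\|g+H\eta\|\le5\gamma r\ \text{ and }\ H\succeq-3\gamma I. \label{eq:short}
\end{gather}
\end{lemma}

\begin{proof}
If we find $z\ne0$ with $\ip z{Hz}\le-2\gamma\|z\|^2$, we return $\eta=\pm rz/\|z\|$ with $\ip g\eta\le0$, and both claims hold. Put $\delta=\kappa\gamma$. If $\lambda_{\min}(B)\le-3\delta$, a corresponding eigenvector is such a $z$.

Otherwise $P=B+8\delta I$ is positive definite. For $\lambda\in[0,4\gamma]$, let
\[
K=P-H-\lambda I,\qquad S=P^{-1}K .
\]
Then $3\delta I\preceq K\preceq9\delta I$, and applying $S$ takes one product with $H$. The operator $S$ is self-adjoint and positive definite for the inner product $\ip\cdot{K\cdot}$. Let $\mu_1\ge\dots\ge\mu_n>0$ be its eigenvalues, with $K$-orthonormal eigenvectors $u_i$. Since $(H+\lambda I)u_i=(1/\mu_i-1)Ku_i$, every $z=\sum z_iu_i$ satisfies
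\begin{equation}\label{eq:diag}
\ip z{(H+\lambda I)z}=\sum_i(1/\mu_i-1)z_i^2,\qquad \ip z{Kz}=\sum_iz_i^2 .
\end{equation}
Chebyshev polynomials satisfy $|T_m|\le1$ on $[-1,1]$ and $T_m(1+t)\ge\frac12(1+\sqrt{2t})^m$ for $t\ge0$. We may thus fix $m=O(\sqrt\kappa\log(2n\kappa/p'))$ with
\[
T_m\big(1+\tfrac1{9\kappa}\big)\ge21\kappa\sqrt{n/p'^3}.
\]

\emph{Eigenstep.} Take $\lambda=\frac52\gamma$. As in \cite{KW}, start from a standard Gaussian vector $\xi=\sum\xi_iu_i$. Compute $z=S\,T_m(2S-I)\xi$ and test whether $z\neq0$ and $\ip z{Hz}\le-2\gamma\|z\|^2$. We claim that the test succeeds with probability at least $1-p'$ if $\lambda_{\min}(H)<-3\gamma$.

In that case \eqref{eq:diag} gives $1/\mu_1-1\le-1/(18\kappa)$, so $\mu_1\ge1+1/(18\kappa)$. Consequently
\[
9\delta\|z\|^2\ge z_1^2\ge441\,\kappa n\,\xi_1^2/p'^3 .
\]
The variable $\xi_1=\ip\xi{Ku_1}$ is centered Gaussian with variance at least $3\delta$, and $\mathbb E\ip\xi{K\xi}\le9\delta n$. Hence, with probability at least $1-p'$, both $\xi_1^2\ge3\delta p'^2/4$ and $\ip\xi{K\xi}\le18\delta n/p'$. On this event, dropping the negative terms in \eqref{eq:diag} yields
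\[
\ip z{(H+\lambda I)z}\le\sum_{\mu_i\le1}\mu_i(1-\mu_i)\xi_i^2\le\ip\xi{K\xi}\le\frac{24n}{p'^3}\xi_1^2\le\frac\gamma2\|z\|^2,
\]
which proves the claim.

\emph{Newton step.} If the test fails, take $\lambda=4\gamma$ and $\bar\mu=(1+\frac1{9\kappa})^{-1}$. Define the polynomials
\[
\pi(t)=\frac{T_m(2t/\bar\mu-1)}{T_m(2/\bar\mu-1)},\qquad \tilde\pi(t)=\frac{1-t\pi(t)}{1-t}.
\]
Compute $d=-\tilde\pi(S)P^{-1}g$ and return $\eta=td$ with $t=\min\{1,r/\|d\|\}$. It remains to verify \eqref{eq:dec} and \eqref{eq:short} when $H\succeq-3\gamma I$.

By \eqref{eq:diag}, all $\mu_i$ then lie in $(0,\bar\mu]$, where $|\pi|\le1/(20\kappa)$. Let $d^*=-(H+\lambda I)^{-1}g$. From $H+\lambda I=P(I-S)$ we get
\[
d=(I-S\pi(S))d^*,\qquad e:=g+(H+\lambda I)d=-K(I-S)\pi(S)d^* .
\]
As $K$ has condition number at most $3$, the norm of a polynomial in $S$ is at most $\sqrt3$ times its largest absolute value at the $\mu_i$. Therefore $\|e\|\le0.8\gamma\|d^*\|$ and $\|d\|\ge0.9\|d^*\|$, so $\|e\|\le\gamma\|d\|$. If $\|\eta\|<r$, then $\eta=d$ and $\|g+H\eta\|=\|e-4\gamma d\|\le5\gamma r$. In all cases $\ip gd\le-\ip d{(H+3\gamma I)d}\le0$. Since $t\ge t^2/2$,
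\[
t\ip gd+\tfrac{t^2}2\ip d{Hd}\le\tfrac{t^2}2\big(\ip gd+\ip d{Hd}\big)\le-\tfrac32\gamma\|\eta\|^2.\qedhere
\]
\end{proof}

\subsection{Main results and proofs}

Write $E(\kappa)=\min\{\kappa^2,\theta\kappa\}$. The condition $a\eps_g\le\eps_H$ below can always be arranged by lowering $\eps_g$.

\begin{theorem}\label{thm:upper}
Assume A1--A3, $a\eps_g\le\eps_H$ and $(\kappa+1)r\le\varrho$. With probability at least $1-p$, Algorithm~\ref{alg} returns an $(\eps_g,\eps_H)$-critical point $y$ with $f(y)\le f(x_0)$, after at most $1+10^5N$ iterations, at most
\[
1+\frac{10^5N}{E(\kappa)}\ \text{ full calls,}\qquad\text{and}\qquad
O\Big((N+1)\sqrt\kappa\,\log\frac{n\kappa(N+2)}p\Big)\ \text{ light calls.}
\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Consider an iteration with $f(x)\le f(x_0)$. By A2, $\|H-B\|\le L\kappa r=\kappa\gamma$, so Lemma~\ref{lem:step} applies. The probability that its conclusions first fail at iteration $k$ is at most $p/(2k^2)$, and these numbers sum to less than $p$. Assume they never fail. The decrease established next keeps all base points in the initial sublevel set.

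The penalty is nonnegative, with $\psi(0)=0$, $\|\nabla\psi\|\le\theta\gamma r$ and $\nabla^2\psi\preceq\gamma I$. Let $\varphi=\hat f_x+\psi$. By A2, \eqref{eq:dec} and $L\|\eta\|\le\gamma$,
\[
\varphi(s+\eta)-\varphi(s)\le-\gamma\|\eta\|^2+\tfrac L6\|\eta\|^3+\tfrac\gamma2\|\eta\|^2\le-\tfrac\gamma3\|\eta\|^2 .
\]
At any time in an epoch which has so far made $j$ steps of length $r$, it follows that
\begin{equation}\label{eq:epoch}
f(x)-f(\Retr_x(s))\ge\tfrac13j\gamma r^2+\psi(s).
\end{equation}
Every iteration except the terminal one makes a step of length $r$. Summing over epochs and using A1, there are at most $3\Delta_f/(\gamma r^2)\le10^5N$ such iterations. The count of light calls follows from Lemma~\ref{lem:step}.

Every epoch except the last ends with $\|s\|>\kappa r$. The inequality $\sqrt{1+t^2}-1\ge\frac13\min\{t^2,t\}$ at $t=\kappa/\theta$ then gives $\psi(s)\ge\frac13\gamma r^2E(\kappa)$. By \eqref{eq:epoch}, there are at most $10^5N/E(\kappa)$ such epochs.

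Finally, let $s^+=s+\eta$ be the last tangent vector and $y=\Retr_x(s^+)$. By \eqref{eq:short} and A2,
\[
\|\nabla\hat f_x(s^+)\|\le5\gamma r+\theta\gamma r+\tfrac L2r^2\le\frac{\eps_g}{128},\qquad
\nabla^2\hat f_x(s^+)\succeq-4\gamma I\succeq-\frac{\eps_H}8I .
\]
By A3, $\mathcal T=\mathrm D\Retr_x(s^+)$ is invertible with $\|\mathcal T^{-1}\|\le2$. Since $\nabla\hat f_x(s^+)=\mathcal T^*\grad f(y)$, we have $\|\grad f(y)\|\le\eps_g/64$. Differentiating $f$ twice along $c(t)=\Retr_x(s^++tv)$ gives
\begin{align*}
\ip{\mathcal Tv}{\Hess f(y)[\mathcal Tv]}&=\ip v{\nabla^2\hat f_x(s^+)v}-\ip{\grad f(y)}{c''(0)}\\
&\ge-\Big(\frac{\eps_H}8+\frac{a\eps_g}{64}\Big)\|v\|^2\ge-\eps_H\|\mathcal Tv\|^2.\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:upper}
Assume A1--A3. In (a) and (b), assume also $N\ge1$, $a\eps_g\le\eps_H$ and $(\kappa+1)r\le\varrho$. Each of the following holds with probability at least $1-p$.
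\begin{enumerate}
\item[(a)] For an integer $1\le h\le N$, choose $\kappa$ with $E(\kappa)=2\cdot10^5N/h$. Then at most $h$ full calls are made, and the number of light calls is \eqref{eq:tradeoff}.
\item[(b)] If a full call costs as much as $W\ge1$ light calls, choose $\kappa=\max\{W^{2/5},(W/\theta)^{2/3}\}$. The total cost is
$W+\tilde O\big(N\max\{W^{1/5},(W/\theta)^{1/3}\}\big)$.
\item[(c)] For small $\eps$, an $(\eps,\eps)$-critical point is found with $\tilde O(n^{1/5}\eps^{-3}+n\eps^{-1})$ light calls alone. If $\|\nabla^2\hat f_x\|\le L_g$ on the balls of A2, then $\tilde O(\min\{n^{1/5},\eps^{-1/2}\}\eps^{-3})$ light calls suffice. The constants depend only on $\Delta_f,L,\varrho,a$ and $L_g$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), note that $\lfloor1+h/2\rfloor\le h$ and $\kappa=\max\{E(\kappa)^{1/2},E(\kappa)/\theta\}$. For (b), note that $W/E(\kappa)\le\sqrt\kappa$.

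For (c), take $\eps_H=\eps$ and $\eps_g=\eps/\max\{1,a\}$, so that $N\asymp\eps^{-3}$, $\theta\asymp\eps^{-1}$ and $r\asymp\eps$. Choose $\kappa=\min\{n^{2/5},\theta,\varrho/(2r)\}$, so that $E(\kappa)=\kappa^2$. Replacing each full call with $n$ light calls gives the total $\tilde O(n+nN/\kappa^2+N\sqrt\kappa)$, which is the first bound. Its first term dominates if $n\le\eps^{-5/2}$. For larger $n$, run the algorithm with $\kappa=1$ and $B=0$, and apply Lemma~\ref{lem:step} with $\max\{1,L_g/\gamma\}$ in place of $\kappa$. The iteration count is unchanged, and each iteration makes $\tilde O(\eps^{-1/2})$ light calls.
\end{proof}

Apart from the calls, an epoch needs $O(n^3)$ arithmetic operations to factor its matrices, and each application of $S$ needs $O(n^2)$. For small $\eps$, the choice $\kappa=n^{2/5}$ therefore also lowers the linear algebra from $O(n^3N)$ to $\tilde O(n^{11/5}N)$ operations.

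\section{Sharpness of the trade-off}

In this section $\M=\R^n$, $\Retr_x(s)=x+s$ and $x_0=0$. Algorithms may be randomized, and may query and return arbitrary points.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\eps_H^2\le L\eps_g$, define $N,\theta$ by \eqref{eq:N}, and put $\Lambda=\log(2+N+\theta)$. Let $h,n$ be integers with $1\le h\le cN/\Lambda$ and $n\ge(2+N+\theta)^C$. Suppose an algorithm makes at most $h$ full calls and $q$ light calls, and returns an $(\eps_g,\eps_H)$-critical point with probability at least $1/2$ for every smooth $f\colon\R^n\to\R$ with $L$-Lipschitz Hessian and $f(0)-\inf f\le\Delta_f$. Then
\[
q\ge\frac{cN}\Lambda\max\Big\{\Big(\frac Nh\Big)^{1/4},\Big(\frac N{\theta h}\Big)^{1/2}\Big\}.
\]
\end{theorem}

The hard function has $2h$ stages. In each stage, negative curvature leads along a secret path in a layered graph. Deciding whether a node lies on the path takes $\ell$ successive light calls, even after long preparation. A full call can shorten only the current stage. We first build the graph, then the function, and then prove the theorem.

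\subsection{A path which is slow to follow}

Fix integers $\ell\ge1$ and $D\ge2$. The \emph{ladder} has vertex set $\mathbb Z_{12\ell}\times\{0,1\}$, and the first coordinate of a vertex is its \emph{position}. The vertices are partitioned into twelve \emph{arcs}
\[
\{i\ell,\dots,i\ell+2\ell-1\}\times\{i\bmod2\},\qquad i=0,\dots,11 .
\]
\emph{Rails} join consecutive vertices of an arc. \emph{Rungs} join the two vertices with the same position. Exactly one rail, the \emph{seam}, joins positions $12\ell-1$ and $0$; it lies in arc $11$.

Take a sign $\sigma=\pm1$ and an orthogonal $D\times D$ matrix $U_u$ for each vertex $u$. Let $\sigma_{uu'}$ be $\sigma$ on the seam and $1$ on all other edges. For $y=(y_u)$ with $y_u\in\R^D$, write $\tilde y_u=U_u^\top y_u$. Define symmetric operators by
\[
\ip y{Ay}=\ell^2\sum_{\text{rails }uu'}\|\tilde y_u-\sigma_{uu'}\tilde y_{u'}\|^2,\qquad
\ip y{\Pi y}=\frac12\sum_{\text{rungs }uu'}\|\tilde y_u+\tilde y_{u'}\|^2 .
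\]
Then $0\preceq A\preceq4\ell^2I$ and $\Pi$ is an orthogonal projector. Set $c_0=10^{-3}$.

\begin{lemma}\label{lem:ladder}
If $\sigma=1$, the space $\{z:Az=0,\ \Pi z=z\}$ has dimension at least $2$. If $\sigma=-1$, then $\Pi\preceq A+(1-2c_0)I$.
\end{lemma}

\begin{proof}
For $\sigma=1$, take $\tilde z_u$ independent of $u$. Now let $\sigma=-1$, and let $z$ be the orthogonal projection of $y$ onto $\ker A$. On each arc, $A$ is orthogonally equivalent to $D$ copies of $\ell^2$ times the Laplacian of a path with $2\ell$ vertices. Its nonzero eigenvalues are thus at least $4\ell^2\sin^2(\pi/(4\ell))\ge1$, and $\|y-z\|^2\le\ip y{Ay}$.

On arc $i$, $\tilde z$ is a constant $\mu_i$, except that it equals $-\mu_{11}$ past the seam. Put $\mu_{12}=-\mu_0$ and $X=\sum_{i=0}^{11}\|\mu_i-\mu_{i+1}\|^2$. Then $\|(I-\Pi)z\|^2=\ell X/2$. Going once around the ladder leads from $\mu_i$ to $-\mu_i$, so $4\|\mu_i\|^2\le12X$ by Cauchy--Schwarz. Hence $\|z\|^2\le72\ell X=144\|(I-\Pi)z\|^2$. It follows that $\|y\|\le13\|y-z\|+12\|(I-\Pi)y\|$, and so
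\[
\|y\|^2\le313\big(\ip y{Ay}+\|y\|^2-\ip y{\Pi y}\big).\qedhere
\]
\end{proof}

Next let $w=2^k$, and let $M$ be a positive multiple of $k$. Consider the directed graph with \emph{nodes} $(i,\beta)\in\{0,\dots,M\}\times\mathbb Z_w$, in which $(i,\beta)$ has children $(i+1,2\beta)$ and $(i+1,2\beta+1)$ for $i<M$. Each node has at most two parents. A random \emph{maze} consists of:
\begin{itemize}
\item a path $b_0=(0,0),b_1,\dots,b_M$, obtained by choosing children independently and uniformly, whose last node is called the \emph{exit};
\item for each node $b$, ladder operators $A_b,\Pi_b$, with independent Haar matrices $U_u$ and with sign $+1$ exactly when $b$ is on the path.
\end{itemize}
Given $b_0,\dots,b_i$, each node $b_{i'}$ with $i'\ge i+k$ is uniform in its layer. The following lemma is proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
A player interacts with a random maze for $T=\ell M/k$ rounds. In each round, the player names at most $\nu$ nodes and submits at most $m$ vectors to every node $b$. The player receives their products with $A_b$ and, if $b$ has been named in this or an earlier round, with $\Pi_b$. Let $R=24\ell mT$ and $D>R+1$. The exit is named with probability at most
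\[
\nu T/w+3(M+1)wR^2D^{-1/5}.
\]
\end{lemma}

\subsection{The cost function}

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\kappa=5\ell^2$, $E=E(\kappa)$ and
\[
\zeta(t)=1-\chi(t/2),\qquad \phi(t)=\int_0^t\zeta(u)\,\mathrm du,\qquad
V(t)=\int_0^t\frac{\chi(u)\,\zeta(u/\kappa^2)}{\sqrt{1+u/\theta^2}}\,\mathrm du .
\]
For $t\ge0$ we have $0\le\phi(t)\le\min\{t,4\}$ and $0\le V(t)\le4E$. Also, $\phi(t)=t$ on $[0,2]$.

A \emph{room} is a vector $y=(y_b)$ with one ladder vector for each node. Given a maze, let $\alpha_{b_0}=1$. For other nodes let $\alpha_b(y)=\chi(\sum_{b'}\|y_{b'}\|^2)$, where $b'$ ranges over the parents of $b$. Define
\begin{align*}
\Phi(y)&=\sum_b\Big[\ip{y_b}{A_by_b}+(1-c_0)\|y_b\|^2-\alpha_b(y)\,\phi\big(\ip{y_b}{\Pi_by_b}\big)\Big],\\
G(y)&=\zeta(\|y\|^2/\kappa^2)\,\big(\kappa\|y\|^2-\Phi(y)\big).
\end{align*}
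Using Lemma~\ref{lem:ladder} off the path and $\phi\le4$ on it, we obtain
\begin{equation}\label{eq:Phi}
c_0\|y\|^2-4(M+1)\le\Phi(y)\le\kappa\|y\|^2,\qquad\text{hence}\quad G\ge0 .
\end{equation}

There are $J$ stages. Stage $j$ has its own independent maze, with exit $e_j$ and functions $\Phi_j,G_j$. It also has a \emph{switch} $y_{j,0}\in\R^2$ and $Q$ rooms $y_{j,1},\dots,y_{j,Q}$. Each of these is hidden among $w$ candidates: the variable is $x=(x_{j,i,\beta})$, with $1\le j\le J$, $0\le i\le Q$ and $\beta\in\mathbb Z_w$, and $y_{j,i}=x_{j,i,\beta_{j,i}}$ for independent uniform \emph{addresses} $\beta_{j,i}$. Set
\begin{align*}
\omega_{j,b}(x)&=\sum_{i\ge1}\sum_\beta\|(x_{j,i,\beta})_b\|^2,\\
\Theta_j(x)&=\chi\big(\omega_{j-1,e_{j-1}}(x)\big)\,\phi(\|y_{j,0}\|^2)\qquad\text{(the first factor is $1$ if $j=1$)},\\
\Psi_j(x)&=V(\|y_{j,0}\|^2)+\sum_{i=1}^Q\chi(\|y_{j,i-1}\|^2/\kappa^2)\,G_j(y_{j,i}),\\
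\Omega(x)&=\sum_{j,\beta}\Big[\frac1{10\kappa}\|x_{j,0,\beta}\|^2+\kappa\sum_{i\ge1}\|x_{j,i,\beta}\|^2\Big].
\end{align*}
With $\Gamma=C_1JQ\kappa^4\theta$ for a large absolute constant $C_1$, the cost function is
\[
F(x)=\Omega(x)-\zeta(\|x\|^2/\Gamma^2)\,\Sigma(x),\qquad \Sigma=\sum_{j=1}^J(\Theta_j+\Psi_j).
\]
Reaching the exit of one stage pushes the next switch outward, which turns on the first room of that stage. An algorithm may evade the maze by moving far out in a room, but this turns on another room with the same maze. This is why the construction works for arbitrarily large $\theta$.

\begin{lemma}\label{lem:regular}
Assume $4(M+1)\le c_0E$. Then $F$ is smooth, its Hessian is $C_0$-Lipschitz for an absolute constant $C_0\ge1$, and $F(0)-\inf F\le6JE$. Moreover, $\|\nabla F(x)\|>\theta$ whenever $\|x\|\ge\Gamma$.
\end{lemma}

The proof is in Appendix~\ref{app:regular}. We now show that critical points solve all the mazes.

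\begin{lemma}\label{lem:critical}
In the setting of Lemma~\ref{lem:regular}, let $x$ be $(\theta,c_0)$-critical for $F$, with $\|y_{j,Q}\|<1$ for all $j$. Then $\omega_{j,e_j}(x)\ge2$ for all $j$.
\end{lemma}

\begin{proof}
We have $\|x\|<\Gamma$, so $F=\Omega-\Sigma$ near $x$. Arguing by induction on $j$, we may assume that the first factor of $\Theta_j$ equals $1$.

The function $F$ depends on the switch only through $t=\|y_{j,0}\|^2$. Suppose $t<2\kappa^2$, and put $\mu=(1+t/\theta^2)^{-1/2}\ge1/(2\kappa)$. Then $\phi'(t)+V'(t)\ge\mu$. Since $G_j\ge0$,
\[
\partial_tF\le\frac1{10\kappa}-\mu\le-\frac45\mu .
\]
If $t\le\theta^2$, the second derivative of $F$ along a unit vector of $\R^2$ orthogonal to $y_{j,0}$ is $2\partial_tF<-1$. If $t>\theta^2$, then $\|\nabla F(x)\|\ge\frac85\mu\sqrt t>\theta$. Both contradict criticality, so $t\ge2\kappa^2$.

Let $i\ge1$ be the first index with $\|y_{j,i}\|^2<2\kappa^2$, and write $y=y_{j,i}$. With the other variables fixed, $F$ is locally $\Phi_j(y)$ minus a nondecreasing function of the numbers $\|y_b\|^2$. Suppose some node of the path has $\|y_b\|^2<2$, and take the first one, so that $\alpha_b(y)=1$. Lemma~\ref{lem:ladder} provides a unit vector $z\perp y_b$ with $A_bz=0$ and $\Pi_bz=z$. Replacing $y_b$ with $y_b+\tau z$ leaves $\ip{y_b}{A_by_b}$ unchanged, and adds $\tau^2$ to both $\|y_b\|^2$ and $\ip{y_b}{\Pi_by_b}$. For small $\tau$ of either sign, $F$ therefore decreases by at least $c_0\tau^2$. This gives $\lambda_{\min}(\nabla^2F(x))\le-2c_0$, a contradiction. Hence $\omega_{j,e_j}(x)\ge\|y_{e_j}\|^2\ge2$.
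\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $J=2h$ and $Q=\lceil3N^2\rceil$. Let $\ell$ be the largest integer for which $E=E(5\ell^2)$ satisfies $6JE\le c_0^3N/C_0^2$. It exists if $c$ is small. Doubling $\ell$ multiplies $E$ by at most $16$, so
\[
E\asymp N/h,\qquad \ell\asymp\max\{(N/h)^{1/4},(N/(\theta h))^{1/2}\}.
\]
Let $w=2^k$ be the least power of two with $w\ge400\Gamma^2JQ^2$; then $k=O(\Lambda)$. Let $M$ be the largest multiple of $k$ not exceeding $c_0E/8$. For small $c$, the bound $h\le cN/\Lambda$ ensures $M\ge k$. Hence $M\asymp E$, and Lemma~\ref{lem:regular} applies. Put $T=\ell M/k$ and $m=2Q$. Take the least $D>R+1$ for which the second term in Lemma~\ref{lem:game} is at most $1/(10J)$. The dimension is polynomial in $N$ and $\theta$; pad with unused coordinates to reach $n$.

Let $\rho=C_0\eps_H/(c_0L)$ and $f(x)=(\eps_H\rho^2/c_0)F(x/\rho)$. Then $f$ has an $L$-Lipschitz Hessian and $f(0)-\inf f\le\Delta_f$. If $x$ is $(\eps_g,\eps_H)$-critical for $f$, then $x/\rho$ is $(\theta,c_0)$-critical for $F$. We may therefore work with $F$. As $hT\asymp N\ell/k$, it suffices to prove $q\ge hT$.

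Suppose $q<hT$; note that $hT\le N^2$. Fix the random seed of the algorithm and append a light call at its output, so that it makes at most $Q$ calls. Define its behavior arbitrarily, within the same budgets, on answers that no admissible function produces. We show that it succeeds with probability at most $1/5$ over $F$. Averaging over the seed then contradicts the hypothesis.

\emph{A truncated run.} Say that a call at $x$ \emph{touches} a group of coordinates if $\|x\|\le2\Gamma$ and $x$ has norm at least $1$ on that group. The group associated with the exit $e_j$ is the one summed in $\omega_{j,e_j}$. A call touches at most $4\Gamma^2$ groups from any disjoint family.

The truncated run keeps a stage counter $j$, initially $1$. It answers call number $\tau$ using $F$ with some terms of $\Sigma$ deleted. It keeps only $\Theta_1,\dots,\Theta_{j+1}$ (with $\Theta_{J+1}=0$) and $\Psi_1,\dots,\Psi_j$, and restricts the sums over rooms to $i\le\tau$. Stage $j$ ends after the first of its calls which is full or touches $e_j$. The run stops when stage $J$ ends or the algorithm stops.

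Call number $\tau$, made in stage $j$, is \emph{lucky} if it touches the switch, a room or the exit of a later stage, or if it touches any room $y_{j',i}$ with $i\ge\tau$. In each case, the relevant address or exit has not been used in earlier answers or in the counter. For the switch $y_{j+1,0}$, this is because $\Theta_{j+1}$ vanishes near every call of stage $j$ that does not end it. Each address and exit is uniform among $w$ choices. A lucky call thus occurs with probability at most
\begin{equation}\label{eq:lucky}
Q\cdot J(Q+2)\cdot4\Gamma^2/w\le12\Gamma^2JQ^2/w .
\end{equation}

Near a call which is not lucky, the deleted terms contribute nothing to $F$. So, in the absence of lucky calls, the truncated run agrees with the true run while it lasts. If moreover the output is critical, then all $J$ stages end. Indeed, suppose the truncated run includes the final call. That call has $\|x\|<\Gamma$ and touches no $y_{j,Q}$. By Lemma~\ref{lem:critical} it touches $e_J$. As it is not lucky, it belongs to stage $J$ and ends it.

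\emph{The length of a stage.} Call stage $j$ \emph{short} if it ends within $T$ calls, all of them light. Condition on all addresses and on the other mazes. The run before stage $j$ is then determined, and maze $j$ retains its distribution.

For a light call at $x$ in stage $j$ with $\|x\|\le2\Gamma$, name $b_0$, all nodes with $\omega_{j,b}(x)\ge1/2$, and their children. These are at most $\nu=25\Gamma^2$ nodes, and they include $e_j$ if it is touched. For every other node, $\alpha_b$ vanishes near $x$ in all rooms of the stage. If $e_j$ is not touched, the chain rule therefore expresses the answer through products of $A_b$ (for all $b$) and $\Pi_b$ (for named $b$) with $2Q$ vectors each. These are the components of the point and of the direction in the $Q$ rooms. Calls with $\|x\|>2\Gamma$ are answered by $\Omega$ alone.

A short stage thus yields a player who names the exit in Lemma~\ref{lem:game}. Some stage is short with probability at most $25\Gamma^2JT/w+1/10$. Together with \eqref{eq:lucky} and $T\le Q$, the probability of a lucky call or a short stage is at most $1/5$.

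Outside these events, success requires all $2h$ stages to end. At least $h$ of them contain no full call, and each of those has more than $T$ light calls. Then $q+1\ge h(T+1)$, contrary to $q<hT$.
\end{proof}

Theorem~\ref{thm:lower} also shows that Corollary~\ref{cor:upper}(b) is sharp in these dimensions. Put $\mu=\max\{W^{1/5},(W/\theta)^{1/3}\}$ and assume $(\Lambda/c)^{3/2}\le W\le N\mu$. An algorithm of total cost at most $N\mu$ makes at most $h=\lfloor N\mu/W\rfloor$ full calls. This $h$ is admissible, and the theorem gives $q\ge cN\mu/\Lambda$.

\section{Conclusions and perspectives}

The $O(\eps^{-3})$ trust-region iterations of \cite{BAC} can be carried out at an amortized cost of $\tilde O(n^{1/5})$ Hessian--vector products each. More generally, \eqref{eq:tradeoff} is the optimal exchange rate between Hessians and products, up to logarithms, whenever $\eps_H^2\le L\eps_g$. The gain is largest when only the Hessian tolerance matters, as in the semidefinite programs of \cite[\S4]{BAC}.

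Our lower bound uses a dimension polynomially larger than the price $W$ of a Hessian. It shows that $W^{1/5}$ is the right factor as a function of that price. It does not exclude a further gain in the case $W=n$, which we leave open. Algorithm~\ref{alg} also uses the constants in A2 and A3, and an adaptive version would be of practical interest.

\appendix

\section{Proof of Lemma~\ref{lem:compact} about compact submanifolds}\label{app:compact}

Compactness gives A1. The set $\{(x,s):\|s\|\le1\}$ is also compact, so the first three derivatives of $s\mapsto\Retr_x(s)$, seen as a map into the ambient space, are bounded on it. With $y=\Retr_x(s)$ and $\mathcal T=\mathrm D\Retr_x(s)$,
\[
\ip v{\nabla^2\hat f_x(s)v}=\ip{\mathcal Tv}{\nabla^2f(y)\mathcal Tv}+\ip{\nabla f(y)}{\mathrm D^2\Retr_x(s)[v,v]} .
\]
Every factor is bounded and Lipschitz in $s$, uniformly in $x$. This gives A2 and the bound on the Hessians. The bound on $\mathrm D^2\Retr_x$ gives $\|\mathcal Tv-v\|\le\frac12\|v\|$ for $\|s\|\le\varrho$ if $\varrho$ is small. The intrinsic acceleration in A3 is an orthogonal projection of $\mathrm D^2\Retr_x(s)[v,v]$, so it obeys the required bound. \qed

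\section{Proof of Lemma~\ref{lem:game} about the maze}\label{app:game}

We generate the answers of each node from a matrix which is nearly independent of its sign. The sign itself is not needed until $\ell$ rounds after the node is first named.

\paragraph{A signed Gram matrix.}
Fix a node, with sign $\sigma$. Represent positions by integers in $[0,12\ell)$. For two vertices, put $\epsilon(u,u')=\sigma$ if their positions differ by more than $6\ell$, and $\epsilon(u,u')=1$ otherwise. On edges, $\epsilon(u,u')=\sigma_{uu'}$. Among vertices whose positions lie in a circular interval of length less than $6\ell$, the factor $\sigma$ occurs exactly for pairs separated by the seam. For three such vertices,
\begin{equation}\label{eq:cocycle}
\epsilon(u,u')\,\epsilon(u',u'')=\epsilon(u,u'').
\end{equation}

Give each vertex $mT$ \emph{labels}, making $R$ in total. Label $i$ has a home vertex $v_i$ and an independent standard Gaussian vector $\xi_i\in\R^D$. Define
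\[
\xi_i^u=\epsilon(v_i,u)\,\xi_i,\qquad z_i^u=U_u\xi_i^u,\qquad \mathcal G_{ij}=\epsilon(v_i,v_j)\ip{\xi_i}{\xi_j}.
\]
Say that $i$ is \emph{near} $u$ if the circular distance between the positions of $v_i$ and $u$ is less than $3\ell$. For an edge $uu'$, let $\mathcal P_{uu'}=\sigma_{uu'}U_{u'}U_u^\top$. By \eqref{eq:cocycle},
\begin{equation}\label{eq:near}
\begin{aligned}
\ip{\xi_i^u}{\xi_j^u}&=\mathcal G_{ij} &&\text{if $i$ and $j$ are near $u$,}\\
\mathcal P_{uu'}z_i^u&=z_i^{u'} &&\text{if $i$ is near $u$ and $u'$.}
\end{aligned}
\end{equation}
Without nearness, these identities hold up to signs which are known once $\sigma$ is.

\paragraph{Simulation.}
We sample the Haar matrices only as far as needed. Each vertex $u$ keeps a list of labels $j$, initially empty, with their vectors $z_j^u$. To add a label $i$, decompose
\[
\xi_i^u=\sum_jc_j\xi_j^u+\rho e,
\]
where the sum runs over the list, $\rho>0$, and $e$ is a unit vector orthogonal to the listed $\xi_j^u$. This is possible almost surely since $D>R$. The coefficients $c_j,\rho$ depend only on inner products of these vectors. We record $z_i^u=\sum_jc_jz_j^u+\rho z$, where the unit vector $z=U_ue$ is specified below. A round has two steps.
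\begin{enumerate}
\item[(a)] For each submitted vector $y$ and each vertex $u$ in turn, check whether $y_u$ lies in the span of the listed $z_j^u$. If not, add an unused label with home $u$, taking for $z$ the normalized component of $y_u$ orthogonal to that span.
\item[(b)] Consider every rail $uu'$, and every rung if the node has been named, in both directions. Add to $u'$ each label which it lacks and which $u$ held at the end of (a). Each time, draw $z$ uniformly among the unit vectors orthogonal to the listed $z_j^{u'}$.
\end{enumerate}

These steps reproduce the true joint law. To see this, condition on the path. We claim inductively that, given the used Gaussian vectors and all lists, the matrices $U_u$ of all nodes are independent, each uniform subject to $U_u\xi_j^u=z_j^u$ for its listed labels. In (a), $z$ is determined by the past, so $U_u^\top z$ is uniform on the unit sphere orthogonal to the listed $\xi_j^u$. This is the law of $e$ for an unused Gaussian vector, and $c_j,\rho$ are independent of $e$. In (b), $e$ is determined by the past, and its image is uniform on the sphere from which $z$ is drawn. In both cases, conditioning on the new pair $(e,z)$ preserves the claim, by invariance of Haar measure.

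After (a), each $y_u$ is a known combination of the $z_j^u$. After (b), the vectors $\mathcal P_{uu'}y_u$ follow from \eqref{eq:near}. They give the answers, because
\[
(Ay)_{u'}=\ell^2\sum_{\text{rails }uu'}(y_{u'}-\mathcal P_{uu'}y_u),\qquad
(\Pi y)_{u'}=\tfrac12(y_{u'}+\mathcal P_{uu'}y_u)\ \text{ for the rung }uu'.
\]
Suppose the node is first named in round $\tau$. Before that round, each label stays in the arc of its home, hence within distance $2\ell-1$ of it. A round spreads a label by at most one position. So, through round $\tau+\ell-1$, every label is near all vertices that list it. By \eqref{eq:near}, the simulation up to that time uses $\mathcal G$ and fresh randomness, and does not use $\sigma$. From round $\tau+\ell$ on, we supply $\sigma$ as well.

\paragraph{The Gram matrix hides the sign.}
If $\sigma=1$, then $\mathcal G=D(I+X)$ is a Wishart matrix. The density of $X$ on $\{I+X\succ0\}$ is proportional to
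\[
\det(I+X)^{(D-R-1)/2}\exp(-D\operatorname{tr}X/2),
\]
and $\mathbb E\|X\|_{\mathrm F}^2=R(R+1)/D$. The set $\mathcal B=\{\|X\|_{\mathrm F}\le D^{-2/5}\}$ therefore has probability at least $1-2R^2D^{-1/5}$. Taking $\sigma=-1$ flips a fixed symmetric set of off-diagonal entries. This preserves Lebesgue measure, the trace and the Frobenius norm. On $\mathcal B$ the eigenvalues of $X$ lie in $[-\frac12,\frac12]$, so
\[
\big|\log\det(I+X)-\operatorname{tr}X+\tfrac12\|X\|_{\mathrm F}^2\big|\le\|X\|_{\mathrm F}^3\le D^{-6/5}.
\]
The two log-densities thus differ by at most $D^{-1/5}$ on $\mathcal B$. Hence the two laws of $\mathcal G$ are within $3R^2D^{-1/5}$ in total variation.

Replace the matrices $\mathcal G$ of all $(M+1)w$ nodes with independent Wishart matrices, independent of the path. Let the simulation answer zero if one of its steps becomes undefined. Probabilities change by at most $3(M+1)wR^2D^{-1/5}$. The path now enters only through the signs of named nodes, each delayed by $\ell$ rounds.

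\paragraph{Following the path.}
Group the rounds into $M/k$ batches of $\ell$ rounds. Say that the player \emph{jumps} if, during some batch $s$, a path node in a layer of index at least $sk$ is named. Naming the exit is a jump.

Modify the experiment once more: a node first named in batch $s$ receives the sign $+1$ exactly when it is on the path and its layer has index less than $sk$. Nothing changes up to and including the first jump. The names in batch $s$ depend only on signs of nodes named in earlier batches. In the modified experiment, they therefore depend on the path only through $b_0,\dots,b_{(s-1)k}$. Given these, each $b_i$ with $i\ge sk$ is uniform in its layer. Each of the at most $\nu T$ names is thus a jump with probability at most $1/w$. \qed

\section{Proof of Lemma~\ref{lem:regular} about the cost function}\label{app:regular}

Below, $C$ denotes absolute constants which do not depend on $C_1\ge1$.

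\paragraph{Derivatives.}
We use the following observation twice. Suppose each term of a sum has $i$th derivative bounded by $C$, where $i\in\{2,3\}$, and each coordinate occurs in at most three terms. Let $z_t$ be the restriction of a direction $z$ to the coordinates of term $t$. Then $\sum_t\|z_t\|^i\le3\|z\|^i$, so the $i$th derivative of the sum is bounded by an absolute constant.

Each function $\alpha_b(y)\phi(\ip{y_b}{\Pi_by_b})$ has derivatives of order at most three bounded by $C$. Indeed, its factors are fixed smooth functions of squared norms of orthogonal projections, and they are constant once these exceed $4$. The sum over $b$ is even and vanishes at $0$. By the observation, its second and third derivatives are bounded by $C$. On $\|y\|\le2\kappa$, the $i$th derivative of $\kappa\|y\|^2-\Phi(y)$ is therefore at most $C\kappa^{3-i}$, for $0\le i\le3$. The cutoffs at scale $\kappa$ have $i$th derivatives at most $C\kappa^{-i}$. By Leibniz's rule, each room term of $\Psi_j$ has $i$th derivative at most $C\kappa^{3-i}$.

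The functions $\Theta_j$ have derivatives of order at most three bounded by $C$. The function $V$ vanishes on $[0,1]$, is constant beyond $4\kappa^2$, and satisfies $|V^{(i)}(t)|\le Ct^{1-i}$ for $i=1,2,3$. So the bounds $C\kappa^{3-i}$ hold for $V(\|y_{j,0}\|^2)$ too. Each coordinate occurs in at most three of all these terms. It follows that
\[
\|\mathrm D^3\Sigma\|\le C,\qquad \|\mathrm D^i\Sigma\|\le CJQ\kappa^3\quad(i=0,1,2).
\]
The outer cutoff has $i$th derivative at most $C\Gamma^{-i}$, and $\Gamma\ge JQ\kappa^3$. Hence $\|\mathrm D^3F\|\le C_0$ and $\|\nabla F-\nabla\Omega\|\le CJQ\kappa^3$. For $\|x\|\ge\Gamma$ we obtain
\[
\|\nabla F(x)\|\ge\frac\Gamma{5\kappa}-CJQ\kappa^3>\theta,
\]
provided $C_1$ is large enough.

\paragraph{Initial gap.}
We have $F(0)=0$, and $F\ge\Omega-\Sigma$ because $\Sigma\ge0$. Fix $j$ and put $\lambda_i=\chi(\|y_{j,i-1}\|^2/\kappa^2)$. The quantity $\kappa\|y_{j,i}\|^2-\lambda_iG_j(y_{j,i})$ is a convex combination of $\kappa\|y_{j,i}\|^2$ and $\Phi_j(y_{j,i})$, with weight at most $\lambda_i$ on the latter. By \eqref{eq:Phi}, it is at least
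\[
c_0\|y_{j,i}\|^2-4(M+1)\lambda_i .
\]
If $i\ge2$ and $\lambda_i>0$, then $c_0\|y_{j,i-1}\|^2\ge c_0\kappa^2\ge4(M+1)$, so the preceding room offsets the negative term. The sum over the rooms of the stage is thus at least $-4(M+1)\ge-E$. The remaining terms satisfy $V\le4E$ and $\Theta_j\le4\le E$. Summing over stages gives $F\ge-6JE$. \qed

\end{document}
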